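# When Is a Sketch Too Large for Multi-label Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast approach to multi-label classification solves a sketched least-squares problem and predicts by $k$ nearest neighbours in the resulting embedding. The error of the sketch is usually regarded as the price of speed. This paper shows that the error can be what makes the classifier consistent, and determines how much of it is needed. Consider $n$ samples, $q$ labels, Lipschitz label probabilities, and high-dimensional inputs of intrinsic dimension $D$, where $2\le D<q$. With a Gaussian sketch of $m$ rows, the worst-case excess error tends to zero if and only if $k\to\infty$ and $m=o((n/k)^{2/D-2/q})$. For $q>D+1$ we find the error up to constant factors. The Walsh–Hadamard sketch has the same threshold once $k$ and $m$ exceed powers of $\ln n$. The lower bound holds for every least-squares solver of the same accuracy, and the exact solver is inconsistent for every $k$. When there are $p\ge3$ features and $q\ge p$ labels, we also obtain a version of Stone's theorem: the Gaussian method is consistent for all nondegenerate distributions if and only if $k\to\infty$ and $km^{(p-1)/2}/n\to0$.

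**Index Terms:** Multi-label, Sketching, $k$-Nearest Neighbour ($k$NN), Bayes Consistency, Doubling Dimension.

## I. Introduction

In multi-label classification, an instance may carry several labels at once: a photograph shows several objects, and an article covers several topics. Binary relevance (BR) fits one linear regressor per label. Together, the regressors embed the inputs into a space with one coordinate per label, where a $k$NN rule can make the prediction.

Gong, Yuan and Bao [1] accelerate this procedure by fitting the regressors on a random sketch of the data. They call the method SS-$k$NN and analyse it from two sides. On the algorithmic side, they argue that a large enough sketch approximates BR. On the statistical side, they bound the generalization error, assuming that the label probabilities are Lipschitz in the *learned* metric. This assumption concerns the random output of the algorithm, and it presupposes that the embedding has lost no information about the labels. Consequently, the sketch size does not appear explicitly in their statistical bound. We ask: under assumptions on the data alone, which sketch sizes make SS-$k$NN converge to the Bayes error?

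The answer is an upper limit on the sketch size. The exact regressors can map distant inputs with different labels to the same place. Sketching perturbs the regressors by about $m^{-1/2}$, which pulls such inputs apart, provided that the perturbation is large enough for the neighbour search to detect. We quantify this effect for Gaussian and Walsh–Hadamard sketches. We then show that no other solver of the same accuracy has a better threshold, even one that chooses its error after seeing all the labels. Throughout, the same sample is used to fit the embedding and to vote.

Work on sketched least squares [2], [3], [4], including the recent sharp analysis of Epperly and Webber [5], measures how close the sketched solution is to the exact one. Kabán [6] and Reeve and Brown [7] give $k$NN rates after a random projection that ignores the data. Rimanic et al. [8] treat a fixed feature map, and their bound contains an approximation term that need not vanish. Hatko [9] extends Stone's theorem [10] to random norms that are independent of the sample and uniformly equivalent. Neither condition holds for SS-$k$NN.

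The closest geometric results are those of Indyk and Naor [11], on nearest neighbours in doubling sets under Gaussian maps, and of Barański, Gutman and Śpiewak [12]. The latter show that almost every linear perturbation of a Lipschitz map into $\mathbb R^q$ is almost surely injective on data of dimension less than $q$, with a pointwise Hölder inverse. The condition $q>D$ and the covering argument in our Lemma 3 come from this line of work. Our contributions are the sharp dependence on the sketch size, the treatment of an embedding learned from the voting labels, and the lower bound for all solvers.

Section II describes the method. Section III states the results, Section IV gives an example, and Section V concludes. All proofs are in the supplementary section.

## II. Sketched Nearest Neighbours for Multi-label Classification

Let the training pairs $(x^{(j)},y^{(j)})\in\mathbb R^p\times\{0,1\}^q$, $j=1,\dots,n$, and the test pair $(x,y)$ be i.i.d. The training inputs and outputs are the rows of $X\in\mathbb R^{n\times p}$ and $Y\in\{0,1\}^{n\times q}$. A prime denotes the transpose, $^+$ the pseudoinverse, and $\|\cdot\|$ the Euclidean or operator norm. BR minimizes
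$$f(V)=\|XV-Y\|_F^2,$$
with solution $V^*=X^+Y$. For a sketch $S\in\mathbb R^{m\times n}$ independent of the data, the sketched solution is $\hat V=(SX)^+SY$. We always assume $m\le n$ and $1\le k\le n$.

For $V\in\mathbb R^{p\times q}$, let $\mathcal N_V(x)$ be the set of $k$ indices $j$ with the smallest $\|V'(x-x^{(j)})\|$. Ties go to the smaller index. The rule predicts $\hat y_i(x)=1$ exactly when
$$\hat\nu^i(x)=\frac1k\sum_{j\in\mathcal N_V(x)}y_i^{(j)}\ge\frac12 .$$
SS-$k$NN is the case $V=\hat V$. Its generalization error is $\mathcal R(V)=\sum_iP(\hat y_i(x)\ne y_i)$, where the probability includes the sample and the randomness of $V$.

Let $\nu^i(x)=P(y_i=1\mid x)$. Let $b_i^*$ be the Bayes classifier for label $i$, and let $\mathcal R^*$ be the sum of the Bayes errors. The excess error $\mathcal E(V)=\mathcal R(V)-\mathcal R^*$ satisfies the standard relations [13]
$$\mathcal E(V)=\sum_{i=1}^q\mathbb E\big[|2\nu^i(x)-1|\,\mathbf 1\{\hat y_i(x)\ne b_i^*(x)\}\big]\le2\sum_{i=1}^q\mathbb E|\hat\nu^i(x)-\nu^i(x)|. \tag{1}$$

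With $z=(x',y')'$, we write
$$\Gamma=\mathbb Ezz',\qquad \Sigma=\mathbb Exx',\qquad V_0=\Sigma^{-1}\mathbb Exy',\qquad \Omega=\mathbb E(y-V_0'x)(y-V_0'x)'.$$
The empirical versions are $\Gamma_n$, $\Sigma_n$, $V^*$ and $\Omega_n$. We study the two sketches used in the experiments of [1].

### A. Gaussian Sketch

The entries of $S$ are i.i.d. $N(0,1/m)$. The scaling has no effect on $\hat V$.

### B. Walsh–Hadamard Sketch

Here $n\ge2$ is a power of two and $S=m^{-1/2}\Pi H\,\mathrm{diag}(\varepsilon)$. The matrix $H$ is the Walsh–Hadamard matrix with entries $\pm1$, the vector $\varepsilon$ has i.i.d. Rademacher entries, and $\Pi$ selects a uniformly random set of $m$ rows. The columns of $S$ are unit vectors, and $SS'=(n/m)\mathbf I$.

## III. Main Results

We first define the distributions under study.

**Definition 1** (Homogeneous Set, cf. [12]). A subset of $\mathbb R^p$ is *$(A,D)$-homogeneous* if, for all $0<r\le R$, its intersection with any ball of radius $R$ can be covered by at most $A(R/r)^D$ balls of radius $r$.

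A set of doubling dimension $D$, as in [1], is $(4^D,D)$-homogeneous.

**Definition 2** (Distribution Class). Fix $2\le D<q$ and $A,L,\lambda>0$. The class $\mathcal P$ consists of the distributions such that:

1. $x$ takes values in an $(A,D)$-homogeneous subset $\mathcal X$ of the unit ball;
2. each $\nu^i$ is $L$-Lipschitz on $\mathcal X$ in the Euclidean metric;
3. $\Sigma\succeq\lambda\mathbf I$ and $\mathbb E\,\mathrm{Cov}(y\mid x)\succeq\lambda\mathbf I$.

The last condition says that no feature is redundant and no linear combination of labels is noiseless. We do not assume that a linear model fits the labels. In statements about $\mathcal P$, constants such as $c$ and $C$, and those implicit in $\asymp$, depend only on $p,q,A,D,L,\lambda$. Put
$$\theta=\frac{qD}{2(q-D)},\qquad \alpha=\Big(\frac{km^\theta}{n}\Big)^{1/D},\qquad \Psi(a)=\int_0^2\min\{1,(a/R)^{q-D}\}\,dR .$$
Thus $1/\theta=2/D-2/q$ and $\theta>1$. For $0<a\le1$,
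$$\Psi(a)\asymp\begin{cases}a,&q>D+1,\\ a\ln(e/a),&q=D+1,\\ a^{q-D},&q<D+1.\end{cases}$$

### A. Gaussian Sketch Guarantee

**Theorem 1.** *Let $S$ be a Gaussian sketch with $m\ge p+2q$. For every distribution in $\mathcal P$,*
$$\mathcal E(\hat V)\le C\big(k^{-1/2}+\Psi(\alpha)\big).$$
*For $k=1$, we also have $\mathcal R(\hat V)\le2\mathcal R^*+C\Psi(\alpha)$.*

**Remark.** For fixed $m$ and $q>D+1$, the remainder for SS-1NN is $O(n^{-1/D})$, with no assumption on the learned metric.

The exponent $\theta$ has an informal explanation. The neighbour search works at scale $r=(k/n)^{1/D}$, at which there are about $r^{-D}$ distinguishable inputs. A distant input lands within $r$ of the embedded query with probability at most about $(r\sqrt m)^q$. The product of these two quantities is $\alpha^{q-D}$.

### B. Walsh–Hadamard Sketch Guarantee

**Theorem 2.** *Let $S$ be a Walsh–Hadamard sketch with $m\ge C_0\ln^2n$, where $C_0$ is a sufficiently large constant. For every distribution in $\mathcal P$,*
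$$\mathcal E(\hat V)\le C\Big(\sqrt{\frac{\ln n}{k}}+\Psi(\alpha)\Big).$$

**Remark.** This sketch is discrete, so the proof takes its randomness from the labels. The sketch amplifies the effect of label noise on the regressors from $n^{-1/2}$ to $m^{-1/2}$, while keeping the influence of each sample small.

### C. Lower Bound for Every Accurate Solver

A *solver* is any randomized map from $(X,Y)$ to $\mathbb R^{p\times q}$.

**Definition 3** ($\delta$-Accuracy). A solver is *$\delta$-accurate* if, on every data set, its output $V$ satisfies $f(V)\le(1+\delta)f(V^*)$ with probability at least $1/2$.

This is the usual guarantee for sketching [2], [3]. Unlike the $\delta$-optimality of [1], it evaluates the original objective, so it applies to every solver. Both sketches are $(32p/m)$-accurate when $m\ge32p^2$ (Lemma 5).

**Theorem 3.** *Suppose that $p\ge q+\lceil D\rceil$, $\lambda\le1/(2p)$, and $A$ is at least a constant depending on $p,q,D$. There are $c,\delta_0>0$ with the following property. For every $n$, $k$ and $\delta\in[1/n,\delta_0]$, there is a distribution in $\mathcal P$ on which the output $V$ of every $\delta$-accurate solver satisfies*
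$$\mathcal E(V)\ge c\min\Big\{1,\ k^{-1/2}+\Big(\frac{k}{n\delta^{\theta}}\Big)^{1/D}\Big\}.$$

Combining the three theorems answers our question.

**Corollary 1.** *Let $p,\lambda,A$ be as in Theorem 3, and let $m$ be at least a sufficiently large constant. For the Gaussian sketch, as $n\to\infty$,*
$$\sup_{\mathcal P}\mathcal E(\hat V)\to0\quad\Longleftrightarrow\quad k\to\infty\ \text{ and }\ m=o\big((n/k)^{2/D-2/q}\big).$$
*If $q>D+1$, then*
$$\sup_{\mathcal P}\mathcal E(\hat V)\asymp\min\{1,\ k^{-1/2}+\alpha\},\qquad \min_k\sup_{\mathcal P}\mathcal E(\hat V)\asymp\min\Big\{1,\Big(\frac{m^\theta}{n}\Big)^{1/(D+2)}\Big\}.$$
*The equivalence also holds for the Walsh–Hadamard sketch, provided that $m\ge C_0\ln^2n$ and $k/\ln n\to\infty$.*

**Remark.** When $q>D+1$, a Gaussian sketch of constant size attains the usual nonparametric rate $n^{-1/(D+2)}$. A sketch of size $m$ in effect divides the sample size by $m^\theta$. These are worst-case statements with $p$ and $q$ fixed. Larger sketches can still help on particular data, as they do in the experiments of [1].

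### D. Universal Consistency

With at least as many labels as features, we can drop the smoothness and homogeneity assumptions. Call a distribution *nondegenerate* if $\mathbb E\|x\|^4<\infty$ and $\Gamma$ is nonsingular.

**Theorem 4.** *Let $3\le p\le q$. Let $k=k_n$ and $m=m_n\ge p$, and use the Gaussian sketch. Then $\mathcal E(\hat V)\to0$ for every nondegenerate distribution if and only if*
$$k\to\infty\qquad\text{and}\qquad \frac{k\,m^{(p-1)/2}}{n}\to0 .$$

**Remark.** For bounded $m$, these are Stone's conditions. The hard distribution in Theorem 3 varies with $n$, whereas failure in Theorem 4 occurs on a single distribution.

## IV. Example

Let $3\le p\le q$ and $0<\gamma\le1/2$. Take $x=(v,b)$, where $v$ is uniform on $[-1,1]^{p-1}$. Independently, let $b=0$ with probability $\gamma$, and let $b$ be a uniform sign otherwise. Set $y_1=b^2$. Given $x$, the other labels are independent, with $P(y_{j+1}=1\mid x)=1/2+v_j/4$ for $1\le j\le p-1$. Any remaining labels are fair coins.

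This distribution is nondegenerate. Indeed, a linear relation among the coordinates of $z$ cannot involve the noisy labels, and $v_1,\dots,v_{p-1},b,b^2$ are linearly independent. Direct calculation gives
$$\Sigma=\mathrm{diag}(\tfrac13,\dots,\tfrac13,1-\gamma),\qquad V_0'x=(0,\,v/4,\,0,\dots,0). \tag{2}$$
The population regressors therefore discard $b$, which determines the first label.

**Proposition 1.** *For every $\beta>0$ there is $\gamma>0$ such that the following hold for all large $n$.*

1. *For every $k$, $\mathcal E(V^*)\ge0.7\gamma$.*
2. *For a Gaussian sketch with $m\ge p$ and $km^{(p-1)/2}\ge\beta n$, $\mathcal E(\hat V)\ge0.7\gamma$.*

By Theorem 4, a Gaussian sketch with only $p$ rows is consistent on the same distribution whenever $k\to\infty$ and $k/n\to0$.

## V. Conclusion

This paper shows that nearest neighbours in a least-squares embedding need a minimum amount of optimization error to be consistent in the worst case. A sketch supplies that error, and attains the best possible threshold for its accuracy. We have not determined the exact rate when $D<q\le D+1$, the threshold when $q<p<q+\lceil D\rceil$, or whether the logarithms in Theorem 2 are necessary.

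## Supplementary: Proofs of the Theorems and Lemmas

Write
$$\rho_V(x)=\max_{j\in\mathcal N_V(x)}\|x-x^{(j)}\|,\qquad \xi_V^i=\frac1k\sum_{j\in\mathcal N_V(x)}\big(y_i^{(j)}-\nu^i(x^{(j)})\big).$$
For distributions in $\mathcal P$, Eq. (1) gives
$$\mathcal E(V)\le2qL\,\mathbb E\rho_V(x)+2\sum_i\mathbb E|\xi^i_V|. \tag{3}$$

Such distributions satisfy $\mathbb E(u'x+w'y)^2\ge\lambda\|w\|^2$ and $\lambda\|u\|^2\le2\mathbb E(u'x+w'y)^2+2q\|w\|^2$. Hence $\Gamma\succeq c\mathbf I$. Also $\lambda\mathbf I\preceq\Omega\preceq q\mathbf I$ and $\|V_0\|\le C$.

The function $\Psi$ is nondecreasing, and $\Psi(a)\ge\min\{a,2\}$. It is concave, because $\Psi(a)=a\psi(2/a)$ with the concave function $\psi(s)=\int_0^s\min\{1,t^{D-q}\}\,dt$. In particular, $\Psi(Ca)\le C\Psi(a)$ for $C\ge1$.

### A. Proof of Theorem 1

We first present three lemmas. The conditional law in the first is known; see [4].

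**Lemma 1.** *Let the distribution be nondegenerate, and let $S$ be Gaussian with $m\ge p$. Let $G\in\mathbb R^{m\times p}$ and $Z\in\mathbb R^{p\times q}$ be standard Gaussian matrices, independent of each other and of the data. Given a sample with $\Sigma_n\succ0$, $\hat V$ has the law of $V^*+\Sigma_n^{-1/2}(G'G)^{-1/2}Z\Omega_n^{1/2}$. Moreover, the matrix*
$$\tilde V=V_0+QZ\Omega^{1/2},\qquad Q=\Sigma^{-1/2}(G'G)^{-1/2},$$
*satisfies*
$$|\mathcal R(\hat V)-\mathcal R(\tilde V)|\le2q\big(\mathbb E\|\Gamma^{-1/2}z\|^4\big)^{1/2}\sqrt{m/n}.$$

*Proof.* A matrix with $m$ independent $N(0,\Gamma)$ rows can be written as
$$[\,G\Sigma^{1/2},\ G\Sigma^{1/2}V_0+G_1\Omega^{1/2}\,],$$
where $G_1$ is standard Gaussian and independent of $G$. Its least-squares solution is $\tilde V$, with $Z=(G'G)^{-1/2}G'G_1$. Given the sample, the rows of $\sqrt{m/n}\,S[X,Y]$ are independent $N(0,\Gamma_n)$. The same calculation therefore proves the first claim.

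Put $\Delta=\Gamma^{-1/2}\Gamma_n\Gamma^{-1/2}-\mathbf I$. If $\|\Delta\|_F\le1/2$, the Kullback–Leibler divergence between the laws of the two Gaussian matrices is
$$\tfrac m2\big(\operatorname{tr}\Delta-\ln\det(\mathbf I+\Delta)\big)\le\tfrac m2\|\Delta\|_F^2 .$$
By Pinsker's inequality, their total variation distance is at most $2\sqrt m\|\Delta\|_F$. This bound is trivial if $\|\Delta\|_F>1/2$. Finally, $\mathbb E\|\Delta\|_F^2\le\mathbb E\|\Gamma^{-1/2}z\|^4/n$, and the loss lies in $[0,q]$. ∎

Let $r_k(x)$ be the Euclidean distance from $x$ to its $k$-th nearest training input.

**Lemma 2.** *Given $N$ fixed disjoint cells, the probability that $x$ lies in a cell containing fewer than $k$ training inputs is at most $Nk/n$. For distributions in $\mathcal P$, $\mathbb Er_k(x)\le C(k/n)^{1/D}$.*

*Proof.* Among the $n+1$ exchangeable inputs, at most $Nk$ lie in cells containing at most $k$ of them. This proves the first claim. A cover of $\mathcal X$ by balls of radius $r\le1$ now gives $P(r_k(x)>2r)\le Ar^{-D}k/n$. Integrate, using $D>1$. ∎

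The next lemma adapts the covering argument of [11], [12].

**Lemma 3.** *Fix the training inputs and the query in $\mathcal X$, and fix $r>0$ with $r\ge r_k(x)$. Suppose that a random matrix $V$ and an event $\mathcal A$ satisfy*
$$P\big(\mathcal A,\ \|V'u\|\le\epsilon\|V\|\big)\le C(\epsilon\sqrt m)^q \tag{4}$$
*for every unit vector $u$ and every $\epsilon\ge r$. Then $\mathbb E[\rho_V(x)\mathbf 1_{\mathcal A}]\le C'\Psi(m^{\theta/D}r)$.*

*Proof.* At least $k$ training inputs are within $r$ of $x$. Hence every $j\in\mathcal N_V(x)$ satisfies $\|V'(x-x^{(j)})\|\le r\|V\|$.

Let $2r\le R\le2$. Cover $\{w\in\mathcal X:R<\|w-x\|\le2R\}$ by at most $A(2R/r)^D$ balls of radius $r$, each meeting this set. Each centre $w_0$ has $\|w_0-x\|\ge R/2$. If its ball contains a selected neighbour, then $\|V'(w_0-x)\|\le2r\|V\|$. Apply Eq. (4) with $\epsilon=4r/R$ and sum over the balls. Summing also over the radii $R,2R,4R,\dots$ that are at most $2$, we get
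$$P(\mathcal A,\ \rho_V(x)>R)\le Cm^{q/2}(r/R)^{q-D}=C\big(m^{\theta/D}r/R\big)^{q-D}.$$
After increasing $C$, this also holds for $R<2r$. Integration over $0<R\le2$ proves the lemma. ∎

*Proof of Theorem 1.* We verify Eq. (4) for $\tilde V$, for all $\epsilon>0$, with $\mathcal A$ the whole space. Fix a unit vector $u$, and put
$$e=Q'u/\|Q'u\|,\qquad g=Z'e,\qquad Z_\perp=Z-eg'.$$
Given $G$, the vector $g$ is standard Gaussian and independent of $Z_\perp$. We have
$$\tilde V'u=V_0'u+\|Q'u\|\,\Omega^{1/2}g,\qquad \|Q'u\|\ge1/\|G\|,\qquad \|\tilde V\|\le\Lambda(1+\|g\|),$$
where $\Lambda=C(1+\|G^+\|)(1+\|Z_\perp\|)$.

Condition on $G$ and $Z_\perp$. On the shell $l\le\|g\|<l+1$, the event $\|\tilde V'u\|\le\epsilon\|\tilde V\|$ confines $g$ to an ellipsoid of volume at most $C(\epsilon\Lambda\|G\|(l+2))^q$. The Gaussian density on this shell is at most $e^{-l^2/2}$. Summing over $l\ge0$ gives
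$$P(\|\tilde V'u\|\le\epsilon\|\tilde V\|)\le C\epsilon^q\,\mathbb E(\Lambda\|G\|)^q .$$
The diagonal entries of $(G'G)^{-1}$ have the law of $1/\chi^2_{m-p+1}$. Since $m-p+1>2q$, it follows that $\mathbb E\|G^+\|^{2q}\le C$. Also $\mathbb E\|G\|^{2q}\le Cm^q$ and $\|Z_\perp\|\le\|Z\|$. Independence of $Z$ and $G$, followed by Cauchy–Schwarz, proves Eq. (4).

The matrix $\tilde V$ is independent of the data. Apply Lemma 3 conditionally on the inputs, with $r=r_k(x)+1/n$. Lemma 2 and Jensen's inequality give $\mathbb E\rho_{\tilde V}(x)\le C\Psi(\alpha)$. Independence also gives $\mathbb E|\xi_{\tilde V}^i|\le1/(2\sqrt k)$. Eq. (3) now proves the first bound for $\tilde V$.

For $k=1$, condition on $\tilde V$ and all the inputs. The probability that $y_i$ differs from the neighbour's label is at most $2\nu^i(x)(1-\nu^i(x))+L\rho_{\tilde V}(x)$. This proves the second bound for $\tilde V$.

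By Lemma 1, passing to $\hat V$ costs at most $C\sqrt{m/n}$. Since $D\ge2$ and $\theta>1$, we have $\sqrt{m/n}\le\min\{1,\alpha\}\le\Psi(\alpha)$. ∎

### B. Proof of Theorem 2

We use three published results.

- **Subspace embedding** [14, Lemmas 3.3 and 3.4]. Let $B$ be a fixed matrix with $n$ rows and rank at most $p+q$. If $m\ge C_0\ln^2n$, then $\frac12B'B\preceq B'S'SB\preceq2B'B$ with probability at least $1-C/n$.
- **Matrix Chernoff inequality** [15]. Let $M_j$ be independent positive semidefinite matrices of order $N$, with $\|M_j\|\le R$ and $\sum_j\mathbb EM_j\succeq\mu\mathbf I$. Then $\sum_jM_j\succeq\frac\mu2\mathbf I$ with probability at least $1-Ne^{-\mu/(8R)}$.
- **Esseen's inequality** [16, Lemma 7.17]. For a random vector $U\in\mathbb R^q$ and $t>0$,
$$P(\|U\|\le t)\le Ct^q\int_{\|\zeta\|\le1/t}|\mathbb Ee^{\mathrm i\langle\zeta,U\rangle}|\,d\zeta .$$

We may assume that $n$ is large and $m^\theta\le n$, since otherwise the theorem is trivial. In particular, $n/m\ge n^{1-1/\theta}$.

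Let $W=S'S$, let $s_j$ be the columns of $S$, and put $B_j=\mathrm{Cov}(y^{(j)}\mid x^{(j)})$. With probability at least $1-C/n$, the pair $(X,S)$ satisfies
$$cn\mathbf I\preceq X'WX\preceq2n\mathbf I, \tag{5}$$
$$\text{every row of }WX\text{ has norm at most }C\sqrt{n\ln n/m}, \tag{6}$$
$$\sum_j(s_js_j')\otimes B_j\succeq\frac{\lambda n}{2m}\mathbf I. \tag{7}$$

Eq. (5) follows from subspace embedding and Chebyshev's inequality for $\Sigma_n$.

For Eq. (6), write $W_{jl}=\varepsilon_j\varepsilon_lW^0_{jl}$, where $W^0$ depends only on $\Pi$. Since $W^2=(n/m)W$ and $W_{jj}=1$, we have $\sum_l(W^0_{jl})^2=n/m$. Apply Hoeffding's inequality over the signs to each entry of $WX$, and take a union bound.

For Eq. (7), condition on $S$. The summands are independent and have norm at most $q$. Their means sum to $SS'\otimes\mathbb EB_1\succeq(\lambda n/m)\mathbf I$. The failure probability is therefore at most $mq\,e^{-\lambda n/(8mq)}\le C/n$.

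Let $\mathcal A$ be the event $\|SY\|^2\le2nq$. By subspace embedding, it has probability at least $1-C/n$. When $\mathcal A$ and Eq. (5) hold, $\|\hat V\|\le C$.

Now condition on $x$ and on a pair $(X,S)$ satisfying Eqs. (5)–(7). The label vectors remain independent. For a unit vector $u$,
$$\hat V'u=\sum_jw_jy^{(j)},\qquad w_j=\langle s_j,b\rangle,\qquad b=SX(X'WX)^{-1}u .$$
Eq. (5) gives $\|b\|^2=u'(X'WX)^{-1}u\ge1/(2n)$. Evaluating Eq. (7) on vectors $b\otimes\zeta$, and using Eqs. (5) and (6), we obtain
$$\sum_jw_j^2B_j\succeq\frac{\lambda}{4m}\mathbf I,\qquad \max_j|w_j|\le C\sqrt{\frac{\ln n}{mn}}\le\frac C{\sqrt n}.$$

Let $t\ge\sqrt q\max_j|w_j|$ and $\|\zeta\|\le1/t$. Let $\bar y^{(j)}$ be a conditionally independent copy of $y^{(j)}$. Since $\cos s\le1-s^2/3$ for $|s|\le1$,
$$|\mathbb Ee^{\mathrm iw_j\langle\zeta,y^{(j)}\rangle}|^2=\mathbb E\cos\big(w_j\langle\zeta,y^{(j)}-\bar y^{(j)}\rangle\big)\le\exp\big(-\tfrac23w_j^2\,\zeta'B_j\zeta\big).$$
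The characteristic function of $\hat V'u$ thus has modulus at most $e^{-\lambda\|\zeta\|^2/(12m)}$ on this ball. Esseen's inequality gives $P(\|\hat V'u\|\le t)\le C(t\sqrt m)^q$. Taking $t$ to be a large constant multiple of $\epsilon$ proves Eq. (4) for all $\epsilon\ge n^{-1/2}$.

Apply Lemma 3 with $r=r_k(x)+n^{-1/2}$. By Lemma 2 and $D\ge2$, we have $\mathbb Er\le C(k/n)^{1/D}$. Removing the conditioning yields
$$\mathbb E\rho_{\hat V}(x)\le C\Psi(\alpha)+C/n\le C'\Psi(\alpha).$$

It remains to bound $\xi^i_{\hat V}$. Given the inputs, $\mathcal N_V(x)$ is determined by the signs of the differences $\|V'(x-x^{(j)})\|^2-\|V'(x-x^{(l)})\|^2$. These are at most $n^2$ linear forms in $VV'$, so they have at most $Cn^{2p^2}$ sign patterns. Hoeffding's inequality and a union bound over the possible neighbour sets give $\mathbb E\sup_V|\xi_V^i|\le C\sqrt{\ln n/k}$. Eq. (3) completes the proof. ∎

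### C. Proof of Theorem 3

We build a homogeneous set on which every matrix close to $V_0$ brings many oppositely labelled points together.

Put $d=\lceil D\rceil$ and $\ell=4\sqrt d$. Regard $\mathbb R^d$ as the first $d$ coordinates of both $\mathbb R^q$ and $\mathbb R^{p-q}$. Consider the self-similar subset of $[0,1]^d$ formed from $2^d$ corner copies with ratio $2^{-d/D}$; it is the whole cube if $D=d$. For $0<h\le1$, let $F_h$ be a maximal $h$-separated subset of it. Counting construction cubes shows that $F_h$ is $(C,D)$-homogeneous and $|F_h|\asymp h^{-D}$.

For small $\tau>0$, set
$$t=\tau^{D/(q-D)},\qquad J=F_\tau\cup(F_\tau+2e_1)\subset\mathbb R^{p-q}.$$
A *site* is a pair $(b,v)\in J\times F_t$. It is *light* if $b\in F_\tau$, and *heavy* otherwise. Given offsets $o_b\in[0,8\ell]^q$ and a matrix $T\in\mathbb R^{q\times(p-q)}$, its position is
$$\pi_T(b,v)=v+o_b+Tb .$$
A light site is *$(r,R)$-captured* if exactly one other site has position within distance $R$ of it, and that site is heavy and within distance $r$. We call that heavy site its *partner*.

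**Lemma 4.** *There are $\tau_0,c_*>0$ such that, for each $\tau\le\tau_0$, the offsets can be chosen with the following property. For every $T$ with $\|T\|\le1$, at least a fraction $c_*$ of the light sites are $(2t/20,7t/20)$-captured.*

*Proof.* Choose the offsets independently and uniformly. Put $M=|F_\tau|$ and $R=8t/20$. Fix $T$, and let $\Phi$ count the $(t/20,R)$-captured sites.

Fix a light site $(b,v)$. With probability $4^{-q}$, we have $o_b\in[3\ell,5\ell]^q$; condition on such a value. Other sites with the same $b$ are at distance at least $t>R$. For $\bar b\ne b$ and $r<t/2$, some site $(\bar b,\bar v)$ is within $r$ of $(b,v)$ exactly when $o_{\bar b}$ belongs to one of $|F_t|$ balls of radius $r$. These balls are disjoint. They lie in $[0,8\ell]^q$, because $\|v+Tb\|\le\ell$ for every site. Thus the event has probability
$$\phi(r)=|F_t|\,\omega_q\,(r/8\ell)^q,$$
where $\omega_q$ is the volume of the unit ball. These events are independent for different $\bar b$.

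Since $M|F_t|t^q\asymp\tau^{-D}t^{q-D}=1$, both $\phi(t/20)$ and $\phi(R)$ are of order $1/M$. For small $\tau$, the conditional probability of capture is therefore
$$M\phi(t/20)\,(1-\phi(R))^{2M-2}\ge c .$$
Hence $\mathbb E\Phi\ge2c_*M|F_t|$ for some constant $c_*>0$.

Now change one offset $o_b$. A site with a different first component can cease to be captured only if it is within $R$ of one of the $2|F_t|$ old or new positions of the moved sites. Captured sites are more than $R$ apart, so a ball of radius $R$ contains at most $3^q$ of them. Thus $\Phi$ falls by at most $(1+2\cdot3^q)|F_t|$, and by symmetry it rises by at most this amount. The bounded differences inequality [17] gives
$$P(\Phi<c_*M|F_t|)\le e^{-cM}.$$

The ball $\{\|T\|\le1\}$ has a net of mesh $t/(40\ell)$ and size at most $(C/t)^{pq}$, which is polynomial in $M$. For small $\tau$, some choice of offsets therefore works at every net point. Moving from a net point to a matrix within the mesh changes each distance between sites by at most $t/20$. This proves the lemma. ∎

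*Proof of Theorem 3.* We choose $\delta_0$ last. Since $n\ge1/\delta_0$, we may assume that $n$ is large.

**Step 1: fixing the regressors.** Put $c_0=\min\{L,1\}/8$ and $\kappa=c_0/(8p)$. Let $F$ be a finite subset of the closed ball with centre $\kappa e_1/2$ and radius $\kappa/4$. Suppose that $F$ carries total mass $1/2$ and an $L$-Lipschitz function $\nu^1$ with $|\nu^1-1/2|\le c_0$. Set $\nu^i=1/2$ on $F$ for $i\ge2$, and write $\nu=(\nu^1,\dots,\nu^q)'$.

Give mass $1/(4p)$ to each of the $2p$ *anchors* $\pm e_j$. This determines $\Sigma$, and $\Sigma\succeq\mathbf I/(2p)$. Define
$$\nu^i(\pm e_j)=\tfrac12+c_0\pm g_{ji},\qquad g=2p\Big(\kappa\,\Sigma\,[\mathbf I_q,0]'-\mathbb E\big[x\,\nu(x)'\mathbf 1_F(x)\big]\Big),$$
and make the labels independent given $x$. Then $\mathbb Exy'=\kappa\Sigma[\mathbf I_q,0]'$, so
$$V_0'=\kappa[\mathbf I_q,0].$$
Moreover, $|g_{ji}|\le4p\kappa=c_0/2$. Thus every $\nu^i$ is $L$-Lipschitz and takes values in $[1/4,3/4]$. The distribution belongs to $\mathcal P$ whenever $F$ is $(A-2p,D)$-homogeneous.

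Call $V$ *$\tau$-close* if $\|V-V_0\|\le\kappa\tau/2$. If $\tau\le\kappa/8$, a $\tau$-close matrix keeps the anchors at embedded distance at least $\kappa^2/8$ from $F$. Decrease $\tau_0$ so that $\tau_0\le\kappa/8$.

By Chebyshev's inequality, with probability at least $0.99$ we have $\Sigma_n\succeq\mathbf I/(4p)$ and
$$\|V^*-V_0\|=\Big\|\Sigma_n^{-1}\frac1n\sum_jx^{(j)}(y^{(j)}-V_0'x^{(j)})'\Big\|\le\frac C{\sqrt n}. \tag{8}$$
Given such a sample, with probability at least $1/2$ the solver returns $V$ with
$$\|X(V-V^*)\|_F^2=f(V)-f(V^*)\le\delta nq .$$
This $V$ is $K\sqrt\delta$-close, for a constant $K$ that does not depend on $F$.

It therefore suffices to find $F$, and a sample event of probability at least $1/4$, on which *every* $K\sqrt\delta$-close matrix has conditional excess error of the claimed order. By Eq. (1), we need only consider the first label.

**Step 2: the term $k^{-1/2}$, for $k\le n/4$.** Let $F$ be one point, with $\nu^1=1/2-c_0/\sqrt k$. With probability at least $0.99$, it receives at least $k$ samples. For every close matrix, its neighbours are then the first $k$ of these samples. By Pinsker's inequality, the law of their first labels is within total variation distance $\sqrt2c_0<0.2$ of that of fair coins. So the vote is $1$ with probability at least $0.3$. On this event, the excess error is at least $c_0/\sqrt k$.

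**Step 3: the main term, for $k\le c_2n$.** Here $c_2\le1/4$ is a small constant. For $\tau\le\tau_0$ and $0<s\le1$, take the offsets from Lemma 4. With $r_0=\kappa/(8\ell)$, define
$$F=\Big\{\tfrac\kappa2e_1+r_0\big(u+\tau s(v+o_b),\ sb\big):\ u\in F_s,\ (b,v)\in J\times F_t\Big\}\subset\mathbb R^q\times\mathbb R^{p-q}.$$
For small $\tau_0$, these points are distinct and lie in the ball of Step 1. A point is light or heavy according to its site.

We check homogeneity. Suppose that each point of an $h$-separated $(C,D)$-homogeneous set is replaced by a $(C,D)$-homogeneous piece within distance $Ch$ of it. A ball of radius $R$ meets $O((1+R/h)^D)$ pieces. For $r\le\min\{R,h\}$, its intersection with each piece needs $O((\min\{R,h\}/r)^D)$ balls of radius $r$. The total is $O((R/r)^D)$. For $h<r\le R$, cover the original points at radius $r$, enlarge the balls by a constant factor, and subdivide them. So the new set is again homogeneous with exponent $D$. Apply this first to pass from $\{(u,0)\}$ to $\{(u,sb)\}$ with $h=s$, and then with $h=\tau s$. It follows that $F$ is $(C,D)$-homogeneous, with $C$ depending only on $p,q,D$.

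There are $N$ light and $N$ heavy points, where
$$N\asymp(s\tau t)^{-D}=s^{-D}\tau^{-2\theta}.$$
Choose
$$\tau=\max\big\{K\sqrt\delta,\ (C_1k/n)^{1/(2\theta)}\big\},\qquad s^D\tau^{2\theta}=C_1k/n,$$
with $C_1$ large enough that $c_1n/k\le N\le n/(8k)$ for some constant $c_1>0$. If $c_2$ and $\delta_0$ are small, then $\tau\le\tau_0$. Also $s\le1$ and
$$s\asymp\min\big\{1,\ (k\delta^{-\theta}/n)^{1/D}\big\}.$$
If $s\le C_2/\sqrt k$, Step 2 proves the theorem. So assume $s>C_2/\sqrt k$, where $C_2$ is a large constant. We prove a lower bound of order $s$.

Put $\sigma=c_0r_0s$, and let $\gamma\le1/4$ be a small constant. Give each light point mass $\gamma/N$ and $\nu^1=1/2-\sigma$. Give each heavy point mass $(1/2-\gamma)/N$ and $\nu^1=1/2+\sigma$. Light and heavy points are at least $r_0s$ apart, so $\nu^1$ is $L$-Lipschitz.

Call a point *regular* if both of the following hold:

- it receives at most $k/10$ samples if it is light, and at least $k$ samples if it is heavy;
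- when its samples are listed by index, every initial sum of at most $k$ terms $y_1^{(j)}-\nu^1(x^{(j)})$ has absolute value at most $k\sigma/4$.

The inequalities of Markov, Chebyshev and Kolmogorov bound the probability that a given point is irregular by
$$\frac{10\gamma}{c_1}+\frac2k+\frac4{k\sigma^2}.$$
Choose $\gamma$ and $C_2$ so that this is at most $c_*/8$. Then, with probability at least $1/2$, at most $c_*N/2$ points are irregular. Fix such a sample.

Let $V$ be any $\tau$-close matrix, and write $V'=[V_1,V_2]$ with $V_1\in\mathbb R^{q\times q}$. The singular values of $V_1$ lie in $[\kappa/2,3\kappa/2]$, and $T=V_1^{-1}V_2/\tau$ has norm at most $1$. Up to a common translation, the embedded points of $F$ are
$$r_0V_1\big(u+\tau s\,\pi_T(b,v)\big).$$
Lemma 4, applied for each $u$, gives at least $c_*N$ light points with heavy partners.

For each such light point, every third point of the support is strictly farther away than its partner. For points with the same $u$, this holds because $V_1$ has condition number at most $3$ and $3\cdot2<7$. For different $u$, the vectors in parentheses are at least $s-C\tau s>\tau st$ apart, if $\tau_0$ is small. The anchors are excluded by Step 1.

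The pairs are disjoint, since two captured sites with the same partner would be within $4t/20$ of each other. Hence at least $c_*N/2$ pairs consist of two regular points. At the light point of such a pair, the $k$ neighbours form initial segments of the samples at the two points. At most $k/10$ of them are light. Their first labels therefore sum to at least
$$\tfrac k2+0.8k\sigma-2\cdot\tfrac{k\sigma}4>\tfrac k2 .$$
The prediction is $1$, whereas the Bayes label is $0$. The excess error is at least $(c_*N/2)(\gamma/N)(2\sigma)=c_*\gamma\sigma$, which is of order $s$.

**Step 4: the case $k>c_2n$.** Put $\sigma=c_0\kappa$ and $F=\{\kappa e_1/4,\ 3\kappa e_1/4\}$. Give the first point mass $c_2/20$ and $\nu^1=1/2-\sigma$. Give the second point the remaining mass of $F$ and $\nu^1=1/2+\sigma$. All anchors have $\nu^1\ge1/2+\sigma$.

For large $n$, the following hold with probability at least $1/2$. The first point receives at most $k/10$ samples, and at each of the $2p+2$ support points all the initial sums of Step 3 are at most $k\sigma/(4p+4)$ in absolute value. For every $V$, the neighbour set is a union of initial segments, so the calculation in Step 3 shows that the vote is $1$. The excess error is at least the constant $c_2\sigma/10$. ∎

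### D. Proof of Corollary 1

The following argument is standard [2].

**Lemma 5.** *For $m\ge32p^2$, both sketched solvers are $(32p/m)$-accurate.*

*Proof.* With $W=S'S$, both sketches satisfy
$$\mathbb E(u'Wv-u'v)^2\le2\|u\|^2\|v\|^2/m .$$
For the Gaussian sketch, this follows from the Gaussian fourth-moment formula. For the Walsh–Hadamard sketch, each off-diagonal $W^0_{jl}$ is the mean of $m$ draws without replacement from a balanced set of signs. Thus $\mathbb E(W^0_{jl})^2\le1/m$, and averaging over $\varepsilon$ gives the bound.

Let the columns of $U$ be an orthonormal basis of the range of $X$. Put $B=Y-XV^*$, so that $U'B=0$. By Markov's inequality, with probability at least $1/2$ we have both $\|U'WU-\mathbf I\|_F\le1/2$ and $\|U'WB\|_F^2\le8pf(V^*)/m$. On this event,
$$f(\hat V)-f(V^*)=\|(U'WU)^{-1}U'WB\|_F^2\le32pf(V^*)/m. \qquad∎$$

Theorem 3 with $\delta=32p/m$ now gives $\sup_{\mathcal P}\mathcal E(\hat V)\ge c\min\{1,k^{-1/2}+\alpha\}$ for both sketches. Theorems 1 and 2 give the upper bounds, and $\alpha\to0$ is equivalent to $m=o((n/k)^{1/\theta})$. When $m^\theta\le n$, the two terms balance at $k\asymp(n/m^\theta)^{2/(D+2)}$. ∎

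### E. Proof of Proposition 1

Constants here depend only on $p,q,\beta$, and not on $\gamma$. By Eq. (2), $\Sigma\succeq\mathbf I/3$, so Eq. (8) holds uniformly in $\gamma$. Also $\Omega_n\preceq q\mathbf I$. By the law of large numbers, the variables $\|G\|/\sqrt m$ and $\sqrt m\|G^+\|$ are bounded in probability, uniformly over $m\ge p$. The conditional law in Lemma 1 therefore gives $\|\hat V-V_0\|\le C/\sqrt m$ with probability at least $0.9$.

Put $h=(k/n)^{1/(p-1)}$. In case 1 we have $n^{-1/2}\le h$, because $p\ge3$. In case 2 we have $m^{-1/2}\le Ch$. So in either case the matrix $V$ in question satisfies $\|V-V_0\|\le Ch$ with probability at least $0.9$. On this event, Eq. (2) gives
$$\Big|\,\|V'(x-x^{(j)})\|-\tfrac14\|v-v^{(j)}\|\,\Big|\le Ch\quad\text{for all }j .$$

By Lemma 2, with probability at least $0.9$ there are $k$ samples with $\|v-v^{(j)}\|\le Ch$. When both events hold, every selected neighbour has $\|v-v^{(j)}\|\le C'h$. The expected number of samples in this range with $b^{(j)}=0$ is at most $C''\gamma k$. For small $\gamma$, there are fewer than $k/2$ of them with probability at least $0.9$.

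These three events do not involve the coordinate $b$ of the query, and together they force $\hat y_1(x)=1$. The first label is therefore misclassified with probability at least $0.7\gamma$, while its Bayes error is zero. ∎

### F. Proof of Theorem 4

*Necessity.* If $km^{(p-1)/2}/n$ does not tend to zero, apply Proposition 1 along a subsequence. If it does tend to zero, then $m/n\to0$, so Lemma 1 lets us replace $\hat V$ by $\tilde V$. Take a standard Gaussian $x$ and independent Bernoulli$(1/3)$ labels that are also independent of $x$. Then $\mathcal E(\tilde V)\ge3^{-k-1}$, so consistency requires $k\to\infty$.

*Sufficiency.* Again we may work with $\tilde V$. Constants may now depend on the distribution. Write
$$\tilde V=Q(M+Z)\Omega^{1/2},\qquad M=Q^{-1}V_0\Omega^{-1/2},$$
where $M$ is independent of $Z$. Since $q\ge p$, each row of $M+Z$ is within distance $t$ of the span of the other rows with probability at most $t$. The $p$-th singular value is at least $p^{-1/2}$ times the smallest of these distances. Thus $\tilde V$ has rank $p$ almost surely. Moreover, by the bounds on $G$ in the preceding proof, for every $\epsilon>0$ there is $K$, independent of $m$, such that with probability at least $1-\epsilon$,
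$$\|\tilde V-V_0\|\le\frac K{\sqrt m},\qquad \|\tilde V'u\|\ge\frac{\|u\|}{K\sqrt m}\quad\text{for all }u. \tag{9}$$

Fix a ball of probability at least $1-\epsilon$, and fix $h>0$. Suppose first that $V_0'$ has a nonzero kernel vector. Partition the ball using $O(m^{(p-1)/2})$ boxes, with side $h$ along that vector and side $h/\sqrt m$ in the orthogonal directions. Under Eq. (9), each box has embedded diameter $O(h/\sqrt m)$. By Lemma 2, the query lies in a box with at least $k$ samples with probability at least $1-\epsilon-o(1)$. The second inequality in Eq. (9) then gives $\rho_{\tilde V}(x)\le C_Kh$.

If instead $V_0$ has rank $p$, Eq. (9) gives
$$\|u\|\le C\|V_0'u\|\le C(1+K^2)\|\tilde V'u\| .$$
The same conclusion follows using a fixed number of cubes of side $h$. Since $h$ and $\epsilon$ are arbitrary, $\rho_{\tilde V}(x)\to0$ in probability.

We finish as in Stone's proof. Stone's lemma [10], [13, Lemma 5.3] states that, for any Euclidean norm on $\mathbb R^p$ and any integrable $\varphi\ge0$, the expected average of $\varphi$ over the $k$ neighbours is at most $C_p\mathbb E\varphi(x)$. Here $C_p$ depends only on $p$. The lemma applies conditionally on $\tilde V$, which is independent of the data.

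Choose a bounded, uniformly continuous $\bar\nu$ with $\mathbb E|\nu^i(x)-\bar\nu(x)|\le\epsilon$, and take $\varphi=|\nu^i-\bar\nu|$. Then
$$\mathbb E|\hat\nu^i(x)-\nu^i(x)|\le\frac1{2\sqrt k}+(C_p+1)\epsilon+\mathbb E\max_{j\in\mathcal N_{\tilde V}(x)}|\bar\nu(x^{(j)})-\bar\nu(x)| .$$
The first and last terms tend to zero. Letting $\epsilon\to0$ and applying Eq. (1) proves the theorem. ∎
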